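# When Is the Credibility of a Party-Based Election Hard to Compute? Convex, Approval and Condorcet-Consistent Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a party-based election, MAX is the largest number of voters who can switch to a single party without unseating the predicted winner. Guo, Shrestha and Yang determined the complexity of computing MAX for seven voting rules. We treat three infinite classes that together contain all seven.

For convex scoring rules we find an exact threshold. MAX is polynomial-time computable when the second score is at most the average score, and it is NP-hard when the second score exceeds the average for a polynomially dense set of candidate numbers. The hardness holds for all polynomial-time computable convex rules if party sizes are written in binary, and also with voters listed individually if the scores are polynomially bounded integers.

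For $r$-Approval with $m$ candidates, MAX is polynomial-time computable for every $r$ in the nonunique-winner model. In the unique-winner model it is polynomial-time computable for $r=O(\log m)$ or $r\ge m-2$, and NP-hard for $m^{\varepsilon}\le r\le m-3$. Finally, under every Condorcet-consistent rule, MAX is NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of voters.

## 1 Introduction

Many collective decisions are taken by voters who act in blocks. When each party announces a ranking and its members follow it, the winner is known before the ballots are cast. This prediction can fail if voters change parties. Guo, Shrestha and Yang (2014) proposed two measures of its credibility. MIN is the size of the smallest migration that overturns the prediction, and MAX is the size of the largest migration that preserves it. In their main model, which is also ours, all migrating voters join the same party.

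They showed that MIN is easy to compute for every positional scoring rule. Their results on MAX concern individual rules: it is easy for Plurality, Veto and $r$-Approval with constant $r$, and NP-hard for Borda, Condorcet, Maximin and Copeland. These results do not say which property of a rule makes MAX hard.

Our main result answers this question for *convex* scoring rules, in which the gap between consecutive scores never grows as one moves down the ballot. Plurality, Borda, truncated Borda, the harmonic rule and the Eurovision scale are all convex. For a scoring vector $(\alpha_1,\dots,\alpha_m)$, the deciding inequality is
$$\alpha_2\le \frac{\alpha_1+\dots+\alpha_m}{m}.$$
Where it holds, MAX is computable in polynomial time (Theorem 1). If a convex rule violates it on a polynomially dense set of values of $m$, the problem is NP-complete (Theorem 2). This is so with party sizes in binary, and also with individually listed voters when the scores are polynomially bounded integers.

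The threshold is exact. If the top score of Borda is raised to $(m-2)(m+1)/2$, then MAX is easy. With one point less it is NP-hard.

We also study $r$-Approval when $r$ may depend on $m$ (Theorem 3). Here the treatment of ties matters: 3-Veto is easy for nonunique winners and hard for unique winners. Lastly, we extend the hardness results for Condorcet, Maximin and Copeland to every Condorcet-consistent rule, and strengthen them to inapproximability within $n^{1-\varepsilon}$ (Theorem 4).

## 2 Related Works

The closest work is that of Guo, Shrestha and Yang (2014), and we know of no later extension of their classification of MAX. Perek et al. (2013) studied the complementary model, in which one fixed party loses members to the others. Fitzsimmons and Hemaspaandra (2023) studied conformant bribery, where bribed voters must adopt rankings already present in the election. They minimize the number of changes and allow many destinations.

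Dichotomies for pure scoring rules are known for control by adding voters (Hemaspaandra, Hemaspaandra and Schnoor 2014), and for control by deleting voters and bribery (Hemaspaandra and Schnoor 2016). The boundary for MAX is different. For example, 4-Approval is hard for all three of those problems and easy for MAX. A difficulty specific to MAX is that every vote added to adjust the scores is also a possible destination.

We borrow several ideas. The threshold $\min(A,2B)$ in our gadget appears in the control reductions just cited. Choosing between two reductions according to the shape of the scoring vector is also done there. Our encoding of satisfiability follows the pattern of the graph-balancing reduction of Ebenlendr, Krčál and Sgall (2008). The rankings in Theorem 4 are caterpillar group-separable, a domain used for hardness proofs by Faliszewski, Karpov and Obraztsova (2020).

## 3 Preliminaries

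An *election with parties* has $m$ candidates and $n$ voters. The voters are partitioned into nonempty parties, and the members of a party share one ranking of the candidates. A *move* consists of a destination party $P$ and a set of voters outside $P$, who adopt the ranking of $P$. Its *size* is the number of these voters.

A distinguished candidate $p$ wins the original election, and a move is *valid* if $p$ also wins after it. To win means to be the only winner in the *unique-winner model*, and to be one of the winners in the *nonunique-winner model*. MAX is the largest size of a valid move.

> **ONE-DESTINATION-MAX**
> **Input:** An election with parties, won by $p$, and a positive integer $k$.
> **Question:** Is there a valid move of size at least $k$?

The input is *explicit* if the voters are listed individually, and *succinct* if party sizes are written in binary.

A *scoring rule* gives for each $m$ a nonconstant rational vector $\alpha_1\ge\dots\ge\alpha_m$, computable in time polynomial in $m$. A candidate receives $\alpha_i$ points for each vote that ranks it in position $i$, and the highest total wins. Positive affine transformations of the vector do not affect the winners. We write
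$$\mu=\frac1m\sum_i\alpha_i,\qquad g=\alpha_1-\alpha_2 .$$
The rule is *convex* if $\alpha_i-\alpha_{i+1}$ is nonincreasing in $i$. In $r$-Approval the vector has $r=r(m)$ ones followed by zeros, where $1\le r<m$. For every scoring rule the problem is in NP, since one can guess the destination and the number of voters leaving each party.

The *lead* $L(c)$ is the score of $p$ minus the score of $c$. Call a number *safe* if it is positive (unique-winner model) or nonnegative (nonunique-winner model). Thus $p$ wins exactly when all its leads are safe.

A *Condorcet winner* is preferred to each other candidate by a strict majority. A rule is *Condorcet-consistent* if such a candidate, when one exists, is the only winner.

A set of integers is *polynomially dense* if, for some constant $d$, it meets $[t,t^d]$ for all large $t$. Our hardness statements use this condition because a scoring rule may behave differently for different $m$.

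We reduce from EXACT COVER BY 3-SETS (X3C) and INDEPENDENT SET (Garey and Johnson 1979), and from the following problem.

> **(2,1)-SAT**
> **Input:** A CNF formula in which each variable has exactly two positive occurrences and one negative occurrence.
> **Question:** Is the formula satisfiable?

It is NP-hard by the construction of Tovey (1984). Replace the occurrences of each variable by new variables joined in a cycle of implications, and then negate the new variables that occur twice negatively.

| Rules | Guo, Shrestha and Yang | This paper |
|---|---|---|
| Scoring, $\alpha_2\le\mu$ | P for Plurality | P for all |
| Convex scoring, $\alpha_2>\mu$ | NP-hard for Borda | NP-hard for all* |
| $r$-Approval, nonunique winner | P for constant $r$ and Veto | P for all $r$ |
| $r$-Approval, unique winner | P for constant $r$ and Veto | P for $r=O(\log m)$ or $r\ge m-2$; NP-hard for $m^\varepsilon\le r\le m-3$ |
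| Condorcet-consistent | NP-hard for Condorcet, Maximin, Copeland | NP-hard to approximate within $n^{1-\varepsilon}$ for all |

*Table 1. The complexity of computing MAX. Hardness for scoring rules assumes that the condition holds for a polynomially dense set of $m$.* (\*) *With succinct input, or with explicit input and polynomially bounded integer scores.*

**Remarks.** Results hold in both winner models unless one is named. All algorithms accept succinct input. In all reductions, different parties have different rankings.

## 4 The Complexity of Computing MAX for Scoring Rules

We begin with the algorithm, which does not need convexity.

**Theorem 1.** *MAX is computable in polynomial time on all elections whose scoring vector satisfies $\alpha_2\le\mu$.*

**Proof.** The hypothesis says that $g\ge\sum_{i\ge3}(\alpha_2-\alpha_i)$. Hence $g\ge\alpha_2-\alpha_m$ and $g>0$. Call a party *loyal* if it ranks $p$ first.

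Suppose no party is loyal. Then $p$ has at most $n\alpha_2\le n\mu$ points, and $n\mu$ is the average score. Since $p$ wins, all candidates tie and every vote gives $p$ exactly $\mu$ points. A move is therefore valid exactly when it changes no score. View each vote as the vector of points that it awards. These vectors have equal Euclidean length, so the moving votes average to the destination's vector only if each of them equals it. MAX is then found by counting.

Otherwise, let $P$ be a smallest loyal party, of size $s$. Moving everybody else to $P$ is valid and has size $n-s$. A larger valid move has a disloyal destination $Q$, and leaves a set $K$ of fewer than $s$ voters outside $Q$. The lead over the first candidate of $Q$ gives
$$(n-|K|)\,g\le |K|(\alpha_1-\alpha_m)\le 2g|K| .$$
So $s>|K|\ge n/3$, and such a move can exist only if there are at most two loyal parties.

A loyal voter contributes at least $g$ to every lead. A disloyal voter contributes at most $\alpha_2-\alpha_m\le g$. Since $|K|<s$, we can replace each disloyal member of $K$ by an unused member of $P$ without losing validity.

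For each $Q$, it thus remains to decide how many voters stay in each of at most two loyal parties. This is an integer linear program in at most two variables, which is solvable in polynomial time (Lenstra 1983). ∎

For convex rules, the other side of the threshold is hard.

**Theorem 2.** *Let a convex scoring rule satisfy $\alpha_2>\mu$ for a polynomially dense set of values of $m$. Then ONE-DESTINATION-MAX is NP-complete with succinct input. It is also NP-complete with explicit input if*
$$\rho=\frac{\alpha_2-\alpha_m}{\alpha_2-\mu}$$
*is bounded by a polynomial in $m$ on that set.*

For integer scores, $\alpha_2>\mu$ implies $\alpha_2-\mu\ge1/m$. So the condition on $\rho$ holds for all polynomially bounded integer scores. It also holds for the harmonic rule $(1,\frac12,\frac13,\dots)$ and the geometric rule $(1,\frac12,\frac14,\dots)$.

The proof uses one gadget and two ways of embedding it in an election.

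### The gadget

Fix a (2,1)-SAT formula $\varphi$ with $z$ literal occurrences. Its variables, clauses and occurrences are called *elements*, and each becomes a candidate. Let $N$ be the number of elements. By taking disjoint copies of $\varphi$, we may assume that $N$ exceeds any given absolute constant.

Both constructions have an integer scale $Y$. The notation $o(Y)$ refers to $N\to\infty$. All asymptotic bounds are uniform in the scoring vector.

The intended destination is a party $U$ with one voter. The *home* of an element is its position in the ranking of $U$. There are two *marked* positions, namely position 1 and a later one. They are worth $A_c$ and $B_c$ more points than the home of $c$, respectively, where $A_c>B_c>0$. A vote of type $\langle c,c'\rangle$ puts $c$ and $c'$ in the marked positions, in this order, and leaves all other elements at home.

An occurrence $o$ of a variable $v$ in a clause $\gamma$ has two *gadget voters*:

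- a *clause voter* of type $\langle\gamma,o\rangle$;
- a *variable voter* of type $\langle v,o\rangle$ if $o$ is negative, and of type $\langle o,v\rangle$ if $o$ is positive.

Gadget voters rank $p$ where $U$ does. So moving a gadget voter $\langle c,c'\rangle$ to $U$ raises $L(c)$ by $A_c$ and $L(c')$ by $B_{c'}$, and does not change the lead over any other element.

Call numbers $R(c)$, one for each element, *calibrated* if

- for a clause or occurrence $c$, the number $R(c)$ is unsafe and $R(c)+B_c$ is safe;
- for a variable $c$, the number $R(c)+B_c$ is unsafe and $R(c)+\min(A_c,2B_c)$ is safe.

**Lemma 1.** *Start with calibrated leads $R(c)$, and add the changes caused by moving a set $Z$ of voters to $U$.*

*(a) If $\varphi$ is satisfiable, some set $Z$ of exactly $z$ gadget voters makes all these leads safe.*

*(b) Suppose that $|Z|\le z$ and that each non-gadget voter in $Z$ raises the lead over at most one element. If all these leads become safe, then $\varphi$ is satisfiable.*

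**Proof.** (a) Given a satisfying assignment, take the clause voter of every true occurrence and the variable voter of every false occurrence. Each clause or occurrence $c$ gains at least $B_c$. A true variable $v$ gains $A_v$, and a false one gains $2B_v$.

(b) The leads over all $z$ occurrences must rise, and no voter raises two of them. So the voters of $Z$ correspond bijectively to the occurrences whose leads they raise. In particular, non-gadget voters help no clause or variable, and $Z$ never contains both gadget voters of one occurrence.

Make $v$ true exactly when $Z$ contains the variable voter of its negative occurrence. If $v$ is false, calibration forces the variable voters of both its positive occurrences into $Z$. Thus every false occurrence has its variable voter in $Z$. Every clause has a clause voter in $Z$, and the corresponding occurrence must therefore be true. ∎

### Vectors with a plateau

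The first embedding applies when a long stretch of the vector is nearly constant. It does not use convexity.

**Lemma 2.** *Let $m\ge N^{22}$ and $J=N^{15}$. Suppose that, for some $1<i<J$, the vector can be normalized so that*
$$\alpha_J=0,\qquad \alpha_i=1,\qquad x:=\alpha_1\in[1.95,\,2N^2],\qquad \alpha_{J+N^6}\ge -N^{-6}.$$
*Then one can construct in polynomial time an explicit instance that is a yes-instance exactly when $\varphi$ is satisfiable.*

**Proof.** Put $Y=N^4$. The election will have exactly $n=\lceil10Nx^2Y\rceil$ voters. The marked positions are $1$ and $i$.

*Candidates and rankings.* The *named* candidates are $p$, two candidates $a,b$, the elements, and some *leaders* introduced below. The home of $p$ is $J$. The other named candidates have distinct homes in $J+1,\dots,J+N^6$. Let $h_c$ be the value of the home of $c$, and put $A_c=x-h_c$ and $B_c=1-h_c$. Then
$$h_c\le 0,\qquad n|h_c|=o(Y),\qquad A_c\ge1.5B_c .$$

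A vote $\langle c,c'\rangle$ leaves all other named candidates at home. A vote $\langle c\rangle$ ranks $c$ first and leaves all other named candidates at home. Each party fills its unused positions before $J$ with its own *private* candidates, whom every other party ranks after position $J+N^6$. The remaining candidates fill the remaining positions, and never receive positive points.

There will be $O(N^5)$ parties and named candidates. So there are enough homes, and fewer than $N^{21}$ private candidates are needed.

*Parties.* Put
$$k=\lceil5xY\rceil,\qquad H=\lceil k+(x-1)(5x-4.75)Y\rceil .$$
Let $j$ be the largest integer for which
$$H+j-\bigl(nh_a+(k+1)B_a+jA_a\bigr)\tag{1}$$
is safe, and put $S=H+j$. Let $G$ be the largest integer for which
$$S-\bigl(nh_b+(1+G+Y+z)A_b\bigr)\tag{2}$$
is safe. We have $(x-1)j=H-k+o(Y)$, and hence
$$j=(5x-4.75)Y+o(Y),\quad S=x(5x+0.25)Y+o(Y),\quad G=(5x-0.75)Y+o(Y).$$

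Every integer of size at least $12Y$ is a sum of integers in $[6Y,9Y]$. To *distribute* that many voters means to split them into parties with sizes in this interval, each with a new leader $d$. We create the following parties.

1. The party $U$ has one voter of type $\langle b,a\rangle$.
2. The party $F$ has $j+Y$ voters of type $\langle a,p\rangle$. The party $F'$ has $G$ voters of type $\langle b\rangle$.
3. We distribute $H$ voters into parties of type $\langle d,p\rangle$.
4. Each gadget voter is a party of its own.
5. For each element $c$, we create $e_c\in\{0,1\}$ one-voter parties of type $\langle c\rangle$, and distribute $t_c$ voters into parties of type $\langle d,c\rangle$.
6. We distribute the rest of the $n$ voters into parties of type $\langle d\rangle$.

The score of $p$ is $S+Y$. The score $s(c)$ of an element is $nh_c+e_cA_c+t_cB_c$ plus a fixed contribution $O(Nx)$ from the gadget. We choose $e_c$ and $t_c$ so that $R(c)=S-s(c)$ is calibrated.

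This is possible because calibration prescribes a half-open interval of length at least $\ell=\min(A_c-B_c,B_c)$. Since $A_c\ge1.5B_c$, the numbers $eA_c+tB_c$ with $e\in\{0,1\}$ and integer $t\ge0$ have gaps at most $\ell$ from $A_c$ onward. We obtain $t_c=S+o(Y)$.

Both $H$ and $t_c$ exceed $12Y$. Items 1–5 use at most $6(N+2)x^2Y\le n-12Y$ voters. So all the distributions can be carried out.

Every party with more than one voter has size between $6Y-o(Y)$ and $(5x-0.75)Y+o(Y)$. Call these parties *large*. It follows that $a$, $b$, the leaders and the private candidates have scores at most $S-xY+o(xY)<S$. The lead over each element is $Y+O(1)$. Hence $p$ is the unique winner.

**Claim 1.** *A valid move of size at least $k$ has destination $U$.*

Suppose that $t$ voters join a large party. Its first candidate then has at least $x(6Y+t)-o(xY)$ points, while $p$ has at most $S+Y+t$. Validity and $x\ge1.95$ give
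$$(x-1)t\le(5x^2-5.75x+1)Y+o(xY)<(x-1)\,5xY .$$
So $t<k$.

A one-voter party other than $U$ ranks some element $c$ first and gives $p$ no points. Each voter who joins it from a large party lowers $L(c)$ by at least $x-1\ge0.95$. None of the $O(N)$ other voters raises $L(c)$ by joining. Since $L(c)=Y+O(1)$, at most $1.1Y<k$ voters can join. This proves the claim.

$(\Rightarrow)$ Let $\varphi$ be satisfiable. Move to $U$ the $z$ voters of Lemma 1(a), together with $Y$ voters of $F$ and $k-Y-z\le G$ voters of $F'$. The score of $p$ becomes $S$. The leads over $a$ and $b$ become (1) and (2), and the leads over the elements are safe by Lemma 1(a).

The private candidates of $U$ follow $b$ in every vote, so the leads over them are safe too. All remaining candidates get at most zero from $U$ and still score less than $S$. The move is valid and has size $k$.

$(\Leftarrow)$ Take a valid move of size at least $k$. By Claim 1 its destination is $U$. Say it uses $y'$ voters of $F$ and $z'$ voters outside $F\cup F'$. Put $j'=j+Y-y'$.

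After the move, $p$ has at most $H+j'$ points and $a$ has at least $nh_a+(k+1)B_a+j'A_a$. The maximality of $j$ gives $j'\le j$. So $y'\ge Y$, and $p$ has at most $S$ points.

The score of $b$ is $nh_b+(1+G+y'+z')A_b$. The maximality of $G$ gives $y'+z'\le Y+z$, and so $z'\le z$.

The voters from $F$ lower the lead over each element $c$ to at most $R(c)$, and those from $F'$ do not affect it. Every other non-gadget voter raises the lead over at most one element. By Lemma 1(b), $\varphi$ is satisfiable. ∎

Lemma 2 alone shows NP-hardness for every fixed nonnegative vector padded with zeros, convex or not, that has a positive entry at most $\alpha_1/2$.

### Steep vectors

Close to the threshold, $p$ is only slightly above average even when every voter ranks it second, and there is no room for private candidates. The second embedding covers this range. For $1\le q<m$ define
$$\sigma_q=q\alpha_2-(\alpha_1+\alpha_3+\dots+\alpha_{q+1})=\sum_{l=3}^{q+1}(\alpha_2-\alpha_l)-g .$$

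**Lemma 3.** *Let the vector be convex, let $N^2<q<m$, and suppose that $0<\sigma_q\le1.01(\alpha_2-\alpha_{q+1})$. Put $\sigma=\sigma_q/(\alpha_2-\alpha_{q+1})$. Then one can construct in polynomial time a succinct instance with $O(q^4/\sigma)$ voters that is a yes-instance exactly when $\varphi$ is satisfiable.*

**Proof.** Normalize so that $\alpha_2=1$ and $\alpha_{q+1}=0$, and write $x=\alpha_1$. Convexity gives
$$0\le\alpha_{d+2}\le1-\frac{d}{q-1}\qquad(0\le d\le q-1).\tag{3}$$
Since $x=q-\sigma-\sum_{l=3}^{q+1}\alpha_l$, we get $q/3\le x<q$. Put
$$T=q^3,\qquad Y=100T,\qquad M=\lceil1.05Y/\sigma\rceil\ge1.03Y .$$
The marked positions are 1 and 2.

*Candidates.* Besides $p$, there are $q$ *active* candidates $c_0,\dots,c_{q-1}$, indexed modulo $q$. All other candidates are ranked after position $q+1$ in every vote. They never receive positive points.

Put $b=c_0$ and $f=c_{q-1}$. The occurrences are active candidates with indices in $[q/4,q/3]$. The variables and clauses have indices in $[2q/3,3q/4]$. The other $q-N-2\ge q/2$ active candidates are *fillers*.

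Two active candidates are *far* if their cyclic distance is at least $q/3$. Every active candidate is far from some filler, and the two marked elements of each gadget voter are far.

*Large parties.* For each $l$ there is a *large* party with ranking
$$c_l\succ p\succ c_{l+1}\succ\dots\succ c_{l+q-1}\succ\cdots .$$
It has $M$ voters, with two exceptions. The party $F$ headed by $b$ has $\lfloor0.05Y/(x-1)\rfloor$ more, and the party headed by $f$ has $\lceil Y/(x-1)\rceil$ fewer.

One voter from each large party together contribute $\sigma$ to the lead over every active candidate. The two exceptions involve $o(Y)$ voters. Up to $o(Y)$, the large parties therefore contribute $Y$ to $L(b)$, $2.05Y$ to $L(f)$, and $1.05Y$ to the lead over each other active candidate.

*The destination.* The one-voter party $U$ has the ranking of $F$ with $p$ and $f$ exchanged:
$$b\succ f\succ c_1\succ\dots\succ c_{q-2}\succ p\succ\cdots .$$
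By (3), the home of an element $c$ is worth $h_c\in[0,3/4]$. Hence $B_c\in[1/4,1]$ and $A_c=x-h_c\ge2B_c$.

*Small voters.* There are exactly $T$ further voters, called *small*, and they include the gadget voters. Each has a type $\langle c,c'\rangle$ in which $c,c'$ are far and each is an element or a filler. A small voter ranks $b$ in position $q$, ranks $p$ in position $q+1$, and leaves unmarked elements at home. The other active candidates fill the free positions before $q$. Small voters with equal rankings form one party.

However the small voters are chosen, they and $U$ contribute $-T\alpha_q-x=o(Y)$ to $L(b)$. So $L(b)=Y+o(Y)$ is already determined. Put $\kappa=x-\alpha_q\ge2$. Let $y$ be the largest integer for which
$$L(b)-y-z\kappa\tag{4}$$
is safe, and put $k=y+z$. Both $y$ and $k$ equal $Y+o(Y)$, and $y\le|F|$.

We now choose the small voters so that $R(c)=L(c)-y$ is calibrated. If only gadget voters marked the element $c$, we would have
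$$R(c)=0.05Y-Th_c+o(Y)\in[0.04Y,\,0.06Y].$$
Let $d$ be a filler far from $c$. Since $T$ is fixed, assigning a small voter the type $\langle c,d\rangle$ lowers this value by $A_c$, and assigning the type $\langle d,c\rangle$ lowers it by $B_c$. Neither assignment affects another element.

Use the first type until $0<R(c)\le A_c$. Then use the second type until $R(c)$ is unsafe, and once more if $c$ is a variable. The result is calibrated. Over all elements this takes $O(N(Y/q+q))=o(Y)$ voters, of which $O(Nq)$ have the second type.

Each remaining small voter marks two far fillers. We spread the first places of these voters as evenly as possible over all fillers.

A filler receives at most $x(2T/q+O(Nq))+T\le3T+o(Y)$ points from the small voters, and $f$ receives at most $T$. Up to $o(Y)$, the leads are therefore as follows.

| Candidate | $b$ | element | filler | $f$ |
|---|---|---|---|---|
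| Lead | $Y$ | $Y$ | in $[1.02Y,1.05Y]$ | in $[2.04Y,2.05Y]$ |

In particular, $p$ is the unique winner.

**Claim 2.** *A valid move of size at least $k$ has destination $U$.*

First let the destination be a large party, headed by $c$. Each voter from another large party lowers $L(c)$ by at least $x-1$. Each of the other $T+1$ voters raises it by at most 1. So only $o(Y)$ voters can come from large parties, and the move has size at most $T+o(Y)<k$.

Next let the destination be a small party of type $\langle c,c'\rangle$. Consider the sum $L(c)+L(c')$, which is initially at most $2.1Y+o(Y)$. A vote of the destination contributes $-(x+1)$ to it. Every small vote, and the vote of $U$, contributes at least this much.

Since $c,c'$ are far, (3) shows that a vote of a large party gives them at most $x+2/3$ points together. Such a vote contributes at least $4/3-x$, so moving it lowers the sum by at least $7/3$. The move therefore has size at most
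$$\tfrac37\cdot2.1Y+T+o(Y)=0.91Y+o(Y)<k .$$
This proves the claim.

$(\Rightarrow)$ Let $\varphi$ be satisfiable. Move to $U$ the $z$ voters of Lemma 1(a) and $y$ voters of $F$. A voter of $F$ lowers $L(f)$ by 2 and the lead over each other active candidate by 1. A gadget voter lowers $L(b)$ by $\kappa$ and the lead over any other active candidate by at most 1.

The lead over $b$ becomes (4). The leads over $f$ and the fillers stay positive by the table, and the leads over the elements are safe by Lemma 1(a). The score of $p$ stays positive, so $p$ also beats the inactive candidates.

$(\Leftarrow)$ Take a valid move of size at least $k$. By Claim 2 its destination is $U$. Say it uses $y'$ voters of $F$ and $z'$ others. Each of the others lowers $L(b)$ by at least $\kappa$. If $z'>z$, then $y'+z'\ge y+z$ gives
$$y'+z'\kappa\ge y+z\kappa+(\kappa-1)\ge y+z\kappa+1,$$
which contradicts the maximality of $y$ in (4). So $z'\le z$ and $y'\ge y$.

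The voters of $F$ thus lower the lead over each element $c$ to at most $R(c)$. A voter of another large party can raise the lead over an element only if it ranks that element first. A small non-gadget voter raises the lead over at most one element. By Lemma 1(b), $\varphi$ is satisfiable. ∎

### Completing the threshold

**Proof of Theorem 2.** Given $\varphi$, find by search an $m\ge N^{22}$ of polynomial size with $\alpha_2>\mu$. For explicit input, also require the polynomial bound on $\rho$. We show that Lemma 2 or Lemma 3 applies.

Convexity gives $g>0$. So $\sigma_1=-g<0$, while $\sigma_{m-1}=m(\alpha_2-\mu)>0$. Let $q$ be the least index with $\sigma_q>0$.

**Case 1: $q\le N^2$.** Put $J=N^{15}$ and $D=\alpha_1-\alpha_J$. From $\sigma_q>0$ we get $g<N^2(\alpha_2-\alpha_J)$. Let $i$ be the least index with $\alpha_i-\alpha_J\le D/1.95$.

If $i=2$, then $D/(\alpha_2-\alpha_J)<N^2+1$. If $i\ge3$, then $g<D-D/1.95$. Since no gap exceeds $g$, we obtain
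$$\alpha_i-\alpha_J>D/1.95-g>D/39 .$$
In both cases $1<i<J$, and the normalization of Lemma 2 has $1.95\le x\le2N^2$.

By convexity, each gap after position $J$ is at most $x/(J-1)$. Hence $\alpha_{J+N^6}\ge-2N^8/(N^{15}-1)\ge-N^{-6}$, and Lemma 2 applies.

**Case 2: $q>N^2$.** Minimality gives $0<\sigma_q\le\alpha_2-\alpha_{q+1}$. If $q<m-1$ and $\sigma_q<0.01(\alpha_2-\alpha_{q+1})$, replace $q$ by $q+1$. The new value of $\sigma$ then lies in $(1,1.01]$.

In either event Lemma 3 applies. Moreover, either $\sigma\ge0.01$, or $q=m-1$ and $\sigma=m/\rho$. The instance therefore has $O(m^4+m^3\rho)$ voters. This number has polynomially many bits, and is itself polynomial when $\rho$ is. ∎

### Approval rules

For $r\ge2$, the $r$-Approval vector is not convex, and the problem behaves differently.

**Theorem 3.** *Consider $r$-Approval with $r=r(m)$.*

*(a) In the nonunique-winner model, MAX is computable in polynomial time.*

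*(b) In the unique-winner model, MAX is computable in time $2^r$ times a polynomial, and in polynomial time if $r\ge m-2$.*

*(c) In the unique-winner model, ONE-DESTINATION-MAX is NP-complete with explicit input if, for some $\varepsilon>0$, we have $m^\varepsilon\le r\le m-3$ on a polynomially dense set of $m$.*

**Proof.** Call a voter or party *friendly* if it approves $p$.

(a) Let $P$ be a smallest friendly party. Moving everybody else to $P$ is valid and has size $n-|P|$, which is optimal among friendly destinations. An unfriendly destination $Q$ can end with at most $n/2$ voters, so it matters only if $|P|>n/2$.

In that case $P$ is the only friendly party. Since $p$ wins, no other party approves a candidate approved by $P$. We may therefore leave $\lceil n/2\rceil$ voters in $P$ and move all others to $Q$. This attains the upper bound $\lfloor n/2\rfloor-|Q|$.

(b) Theorem 1 covers $r=1$, so let $r\ge2$. A *cover* is a set of friendly voters such that each $c\ne p$ is disapproved by one of them. We first show that friendly destinations suffice, a restriction that Guo, Shrestha and Yang make without proof.

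Take a valid move to an unfriendly party $Q$, and let $K$ be the set of voters left outside $Q$. Then $|K|>n/2$, and $K$ contains a cover $K'$ with at most one voter per party. Since $r\ge2$, we have $l=|K'|\ge2$. Let $P$ be the smallest party that meets $K'$.

Moving everybody outside $P\cup K'$ to $P$ is valid and leaves $|P|+l-1$ voters unmoved. If $|P|=1$, this number is at most $|K|$. Otherwise
$$|P|+l-1\le l|P|/2+1\le n/2+1<|K|+|Q| .$$
So the new move is at least as large as the old one.

For a friendly destination $P$, the optimum is $n-|P|-\tau(P)$. Here $\tau(P)$ is the least number of friendly voters who together disapprove the other $r-1$ candidates approved by $P$. Indeed, such voters must stay behind, and keeping only them makes $p$ the only unanimously approved candidate.

Dynamic programming over subsets computes $\tau(P)$ in time $2^r$ times a polynomial. If $m-r\le2$, the covering sets have size at most two, and the problem is minimum edge cover.

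(c) Take an X3C instance with $3t$ points, each lying in some set. Find $m$ of polynomial size with $3t+1\le r\le m-3$. The candidates are $p$, the points, $e=r+2-3t\ge3$ extra candidates, and $m-r-3$ dummies. Add to the set system $\lceil e/3\rceil$ triples of extra candidates that together contain all of them.

For each triple, create a one-voter party that disapproves exactly that triple and the dummies. Then $p$ is the unique winner, and a move is valid exactly when the unmoved voters form a cover. Hence $\mathrm{MAX}\ge n-t-\lceil e/3\rceil$ if and only if an exact cover exists. ∎

## 5 The Complexity of Computing MAX for Condorcet-Consistent Rules

To handle all these rules at once, we build an election that has a Condorcet winner after every move.

**Theorem 4.** *For every Condorcet-consistent rule and every $\varepsilon>0$, it is NP-hard to approximate MAX within a factor $n^{1-\varepsilon}$. Moreover, ONE-DESTINATION-MAX is W[1]-hard with parameter $k$. Both statements hold even if every party has one voter.*

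**Proof.** Let $\Gamma$ be a graph with vertex set $X$ of size $\nu$, and put $h=\nu+1$. There are $n=2h+1$ voters, each forming a party. They are a voter $u$, the vertices of $\Gamma$, and $\nu+2$ others, one of whom is called $w_0$.

Every candidate $c\ne p$ is specified by a set $S_c$ of *supporters*:

- One candidate has the $h$ supporters $\{u\}\cup X$.
- For each edge $e$, one candidate has the $h-1$ supporters $\{u,w_0\}\cup(X\setminus e)$.
- For each voter $w\ne u$, two candidates have supporter sets of size $h$ that avoid $u$ and intersect exactly in $\{w\}$. Such sets exist because there are $2h$ voters other than $u$.

Number these candidates $c_1,\dots,c_{m-1}$. Each voter ranks first the candidates it supports, in increasing order of index, then $p$, and then the others in decreasing order of index.

A supporter of $c_l$ prefers $c_l$ to all of $p,c_{l+1},\dots,c_{m-1}$. Every other voter prefers all of them to $c_l$. Consider any profile of $2h+1$ rankings of this form. If some candidate has more than $h$ supporters, the first such candidate is the Condorcet winner. Otherwise $p$ is. So $p$ wins initially, and a move is valid exactly when every candidate ends with at most $h$ supporters.

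Moving a set $W$ to the party of $w$ replaces $S_c$ by $S_c\cup W$ if $w\in S_c$, and by $S_c\setminus W$ otherwise. If $w\ne u$, the two candidates created for $w$ force $W=\emptyset$. If $w=u$, the move is valid exactly when $W\subseteq X$ and $|W\cap e|\le1$ for every edge $e$.

Thus MAX equals the independence number of $\Gamma$. That number is NP-hard to approximate within $\nu^{1-\varepsilon}$ for every $\varepsilon>0$ (Zuckerman 2007), and deciding whether it is at least $k$ is W[1]-hard (Downey and Fellows 1995). Since $n=2\nu+3$, both statements follow. ∎

The exponent cannot be improved for the class as a whole. Under the Condorcet rule, every subset of a valid move is valid, so testing all moves of size one gives a factor-$n$ approximation.

## 6 Conclusion

For convex scoring rules, the complexity of MAX is decided by comparing the second score with the average score, subject to the density and encoding conditions of Theorem 2. For approval rules, MAX is a covering problem in the unique-winner model and is always easy in the nonunique-winner model. Condorcet consistency by itself excludes approximation within $n^{1-\varepsilon}$, unless P = NP.

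We have not classified all scoring rules. The nonconvex vector $(3,2,0,\dots,0)$ is a simple case that our results leave open. It would also be useful to know how well MAX can be approximated under the hard convex rules, and whether the same threshold holds when several destinations are allowed.
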